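\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Correlated Equilibria without Polynomial Expectation\\ on Networks of Bounded Clique Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai \cite{dai} asked what happens in polymatrix games when players combine their edge payoffs by more general functions, and to what extent the polynomial expectation property is necessary for computing a correlated equilibrium. We show that a randomized algorithm does not need this property unless the players' network has a large clique. For any game with $n$ players, at most $m$ actions each and $L$-bit integer utilities, our algorithm finds an exact correlated equilibrium in expected time $(nm)^{O(\omega)}\poly(L)$, where $\omega$ is the clique number of the network. It evaluates utilities only at pure profiles, and it is not told the network. Conversely, on every network, a black-box algorithm that lists an exact equilibrium needs $\Omega(m^\omega/\omega)$ queries and listed profiles in total. Hence, with $m$ part of the input, a class of networks admits a randomized polynomial-time black-box algorithm if and only if its clique number is bounded. The algorithm extends to the sum of a game of bounded clique number and any game with the polynomial expectation property.
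\end{abstract}

\section{Background}

Papadimitriou and Roughgarden \cite{pr} compute correlated equilibria of succinct games under the assumption that expected utilities can be computed efficiently. Dai \cite{dai} verified this assumption for Max-Polymatrix games, and observed that it fails for other ways of combining edge payoffs unless $\mathsf{P}=\mathsf{NP}$. We determine the classes of networks on which a randomized algorithm can do without it, using only the ability to evaluate utilities. This section gives the definitions and the earlier results that we use.

\subsection{Succinct Games and Their Networks}

A game has players $1,\dots,n$ and action sets $S_p$ of size at most $m$, where $m\ge2$. We write $S=\prod_p S_p$. The utilities are functions $u_p:S\to\mathbb Z$ with $|u_p|\le 2^L$. In a \emph{succinct game of polynomial type}, the game is described by an input $z$, the numbers $n,m,L$ are polynomial in $|z|$, and $u_p(s)$ can be computed in polynomial time. Our main algorithm uses the utilities as a black box: it knows the action sets and $L$, and a \emph{query} at $s\in S$ returns $u_1(s),\dots,u_n(s)$.

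The \emph{network} of a game is the undirected graph $G$ in which distinct players $p,q$ are adjacent if $u_p$ depends on $s_q$ or $u_q$ depends on $s_p$. A game is \emph{on} a graph $H$ if its players are the vertices of $H$ and its network is a subgraph of $H$. A \emph{clique} is a set of pairwise adjacent players, and we count the empty set and the singletons as cliques. If $G$ has $\kappa$ cliques and the largest has size $\omega$, then
\[
\max\{n+1,\,2^\omega\}\le\kappa\le(n+1)^\omega .
\]
For a real number $c$ we write $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$.

\subsection{Correlated Equilibria}

A distribution $\sigma$ on $S$ is a \emph{correlated equilibrium} if, for every player $p$ and all $i,j\in S_p$,
\begin{equation}\label{eq:ce}
\sum_{s:\,s_p=i}\sigma(s)\,\bigl(u_p(j,s_{-p})-u_p(s)\bigr)\le0 .
\end{equation}
All equilibria in this paper are exact, and are output as lists of profiles with rational probabilities.

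Let $y=(y^p_{ij})$ be a vector of nonnegative weights on these constraints. Define the \emph{regret functions}
\[
f_p(s)=\sum_{j\in S_p}y^p_{s_pj}\bigl(u_p(j,s_{-p})-u_p(s)\bigr),\qquad F(s)=F_y(s)=\sum_p f_p(s).
\]
A \emph{cut} for $y$ is a profile $s$ with $F(s)\le0$. The Ellipsoid Against Hope algorithm of \cite{pr}, in the form given by Jiang and Leyton-Brown \cite{jlb}, reduces finding an equilibrium to finding cuts.

\begin{lemma}[\cite{jlb}]\label{lem:eah}
Given query access to the game and any procedure that returns a cut for each nonnegative integer vector $y$, one can compute a correlated equilibrium in time $\poly(n,m,L)$, not counting the time spent in the procedure. In particular, the number of calls and the bit length of each $y$ are $\poly(n,m,L)$, whichever cuts are returned.
\end{lemma}

\begin{proof}
We recall the argument. The polyhedron $\{y\ge0: F_y(s)\ge1\text{ for all }s\}$ has at most $nm^2$ variables, and its inequalities have polynomial encoding length. At a rational point $y\ge0$, clear denominators and ask for a cut. This gives a violated inequality. (If all its coefficients are zero, the cut is itself an equilibrium and we stop.) The ellipsoid method \cite[Theorem 6.4.1]{gls} therefore declares the polyhedron empty in polynomial time. The same run is valid for the polyhedron defined by $y\ge0$ and the returned profiles alone, so that polyhedron is also empty. By Farkas' lemma, some distribution on the returned profiles satisfies \eqref{eq:ce}. Linear programming finds one.
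\end{proof}

Cuts exist by an argument of Hart and Schmeidler \cite{hs}. Let $x_p$ be a stationary distribution of the Markov chain on $S_p$ with transition rates $y^p_{ij}$, so that
\begin{equation}\label{eq:stat}
\sum_i x_p(i)\,y^p_{ij}=x_p(j)\sum_l y^p_{jl}\qquad\text{for all }j\in S_p .
\end{equation}
A rational $x_p$ can be found by linear programming. Put $x=\prod_p x_p$, and let $E_p$ be the operator that averages over the action of $p$:
\[
(E_pg)(s)=\sum_i x_p(i)\,g(i,s_{-p}).
\]
By \eqref{eq:stat}, the coefficient of each $u_p(j,s_{-p})$ in $(E_pf_p)(s)$ is zero. Thus
\begin{equation}\label{eq:zero}
E_pf_p=0\qquad\text{for every }p .
\end{equation}
In particular $F$ has mean zero under $x$, so some profile is a cut.

\subsection{Polynomial Expectation Property}

A succinct game has the \emph{polynomial expectation property} if expected utilities under any given rational product distribution can be computed in polynomial time. In that case the method of conditional expectations finds a cut.

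\begin{theorem}[\cite{pr,jlb}]\label{thm:pr}
In a succinct game of polynomial type with the polynomial expectation property, a correlated equilibrium can be computed in polynomial time.
\end{theorem}

Later extensions of the method to polyhedral and convex games \cite{fp,dffps} keep a version of this assumption. Recent hardness results \cite{adfgsz} concern the other assumption, polynomial type. Without expectations, sampling gives approximate equilibria in time polynomial in the inverse error \cite{hmc}. Exact equilibria of general games need exponentially many queries, as Babichenko and Barman \cite{bb} showed for deterministic algorithms and Hart and Nisan \cite{hn} showed for randomized ones.

Correlated equilibria on networks were studied in \cite{kklo,pr}. There each utility is given as a table, which has up to $m^{d+1}$ entries for a player of degree $d$. When utilities are given by circuits or black boxes, those algorithms take time exponential in the maximum degree.

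\subsection{Polymatrix Games with Arbitrary Payoff Functions}\label{sec:poly}

In a polymatrix game on a graph $H$, every edge carries a two-player game, and each player uses the same action on all of her edges. Her utility is a \emph{payoff function} of her edge payoffs. The sum gives ordinary polymatrix games, and the maximum gives the Max-Polymatrix games of \cite{pr,dai}. We allow each player an arbitrary integer-valued payoff function, given by a circuit.

Dai \cite[Section 3.1]{dai} points out that a Boolean formula is a possible payoff function. Expected utility under uniform play then counts satisfying assignments, so computing it is $\#\mathsf P$-hard. This happens already on a star, and on a complete bipartite graph it can happen for every player at once.

\section{Exact Correlated Equilibria on Networks without Large Cliques}

Dai \cite[Section 3.2]{dai} asks to what extent the expectation hypothesis of Theorem \ref{thm:pr} is necessary. Our main result replaces it by a condition on the network alone.

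\begin{theorem}\label{thm:main}
There is a zero-error randomized algorithm that computes a correlated equilibrium of any game from queries, without being given the network. If the network has $\kappa$ cliques and clique number $\omega$, the expected number of queries is at most $\kappa^3m^\omega\poly(n,m,L)$, and the expected running time is
\[
\poly(\kappa,m^\omega,L)\le(nm)^{O(\omega)}\poly(L).
\]
\end{theorem}

Thus polymatrix games with arbitrary payoff functions are solvable in expected polynomial time on all triangle-free graphs, whatever their degree, treewidth or chromatic number. The same holds on planar graphs and, with high probability, on random graphs with edge probability $n^{-\delta}$ for fixed $\delta>0$, since their clique numbers are bounded. Almost every graph on $n$ vertices has $\omega=O(\log n)$, so on almost every network the time is quasi-polynomial.

By Lemma \ref{lem:eah}, we only have to find a cut for a given integer vector $y$. We know that $F$ has mean zero, but this is an equation among exponentially many values of $F$. We first show that $F$ also satisfies a short equation around every profile, with one term for each clique. We then use this equation to define a random walk. As long as the walk sees only positive values of $F$, an upper bound on its probability mass shrinks geometrically, so it must soon see a cut.

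\subsection{A Clique Identity}

Fix $y$, and let $x$, $f_p$ and $F$ be as above. The operators $E_p$ commute. For a set $J$ of players, let $E_J=\prod_{p\in J}E_p$, with $E_\emptyset=I$. As a matrix,
\[
E_J(s,t)=\one[t_{-J}=s_{-J}]\prod_{p\in J}x_p(t_p).
\]
This matrix is stochastic and satisfies $x(s)E_J(s,t)=x(t)E_J(t,s)$.

Let $H$ be a subgraph of the network $G$ on the same vertices. It will consist of the edges that the algorithm has discovered. Consider all pairs $(J,K)$ where $K$ is a clique of $H$ and $J\subseteq K$. Call a pair \emph{even} or \emph{odd} according to the parity of $|K\setminus J|$, and put
\[
A=\sum_{(J,K)\text{ even}}E_J,\qquad B=\sum_{(J,K)\text{ odd}}E_J .
\]
Let $a$ be the number of even pairs, so that $2\le a\le\kappa2^\omega\le\kappa^2$. A nonempty clique gives equally many even and odd pairs, and the empty clique gives one even pair. So there are exactly $a-1$ odd pairs. The matrices $A$ and $B$ are nonnegative, and
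\begin{equation}\label{eq:rows}
\begin{aligned}
\sum_tA(s,t)&=a, &\qquad x(s)A(s,t)&=x(t)A(t,s),\\
\sum_tB(s,t)&=a-1, &\qquad x(s)B(s,t)&=x(t)B(t,s).
\end{aligned}
\end{equation}

The \emph{view} $V(s)$ is the set of profiles $t$ for which $\{p:t_p\ne s_p\}$ is a clique of $H$. It has at most $\kappa m^\omega$ elements, and it contains the supports of $A(s,\cdot)$ and $B(s,\cdot)$.

Let $p,q$ be distinct players that are not adjacent in $H$. We say that $s$ \emph{exposes} $(p,q)$ if there are $t,t'\in V(s)$ that differ only in the action of $q$ and have $f_p(t)\ne f_p(t')$. In that case $u_p$ depends on $s_q$, so $pq$ is an edge of $G$ that is missing from $H$. If $H=G$, no pair is ever exposed.

\begin{lemma}\label{lem:clique}
If $s$ exposes no pair, then $(AF)(s)=(BF)(s)$.
\end{lemma}

\begin{proof}
Put $D_K=\prod_{q\in K}(E_q-I)$. Expanding the products gives $A-B=\sum_KD_K$, where $K$ ranges over the cliques of $H$. It suffices to show that $\sum_K(D_Kf_p)(s)=0$ for each player $p$.

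Suppose $K$ contains a player $q\ne p$ that is not adjacent to $p$ in $H$. The box $\{t:t_{-K}=s_{-K}\}$ lies in $V(s)$. Since $(p,q)$ is not exposed, $(E_q-I)f_p$ vanishes on this box. The value of $D_{K\setminus\{q\}}\,g$ at $s$ depends only on the values of $g$ on the box. Hence $(D_Kf_p)(s)=0$.

Every other clique is a subset of $p$ and its neighbors in $H$. These cliques come in pairs $K$ and $K\cup\{p\}$ with $p\notin K$. By \eqref{eq:zero},
\[
D_{K\cup\{p\}}f_p=D_K(E_p-I)f_p=-D_Kf_p ,
\]
so each pair cancels.
\end{proof}

The pairing is the usual proof that a cone has reduced Euler characteristic zero. The same alternating sum over cliques appears in the theory of partially commutative monoids of Cartier and Foata \cite{cf}.

\subsection{The Random Walk}

Call $s$ \emph{positive} if $F>0$ on all of $V(s)$. A \emph{move} from a positive profile $s$ has two steps:
\begin{enumerate}
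\item Draw $t$ with probability $B(s,t)F(t)/(BF)(s)$.
\item Draw the new profile $s'$ with probability $A(t,s')/a$.
\end{enumerate}

\begin{lemma}\label{lem:move}
Let $C\ge0$, and let $\nu$ be a nonnegative measure on the positive profiles such that $\nu(s)\le C\,x(s)(BF)(s)$ for each positive $s$. Let $\nu'$ be the image of $\nu$ under one move. Then, for every positive $s'$,
\[
\nu'(s')\le\Bigl(1-\frac1a\Bigr)C\,x(s')(AF)(s').
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rows}, the mass at $t$ after the first step is
\[
\sum_{s\text{ positive}}\nu(s)\frac{B(s,t)F^+(t)}{(BF)(s)}
\le C\,F^+(t)\sum_sx(s)B(s,t)=C(a-1)\,x(t)F^+(t).
\]
Using \eqref{eq:rows} again,
\[
\nu'(s')\le C\,\frac{a-1}{a}\sum_tx(t)A(t,s')F^+(t)
=C\,\frac{a-1}{a}\,x(s')\sum_tA(s',t)F^+(t).
\]
If $s'$ is positive, the last sum is $(AF)(s')$.
\end{proof}

Lemma \ref{lem:move} turns a bound in terms of $BF$ into a smaller bound in terms of $AF$, and Lemma \ref{lem:clique} turns $AF$ back into $BF$. This way of proving that a walk stops is in the spirit of the algorithmic local lemma \cite{mt,ai}. It does not require the walk to mix.

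\subsection{The Algorithm and Its Analysis}

\begin{algorithm}[ht]
\caption{Find a Cut from Pure-Profile Queries}\label{alg:cut}
\begin{algorithmic}
\State {\bfseries Input:} a nonnegative integer vector $y$
\State Compute distributions $x_p$ satisfying \eqref{eq:stat}
\State $s^0\gets$ a profile in which each $p$ plays a most likely action of $x_p$
\State $H\gets$ the graph with no edges; $s\gets s^0$
\Loop
\State Evaluate $f_1,\dots,f_n$ on $V(s)$
\If{some $t\in V(s)$ has $F(t)\le0$} \Comment{first test}
\State \Return $t$
\ElsIf{$s$ exposes a pair $(p,q)$} \Comment{second test}
\State Add the edge $pq$ to $H$; $s\gets s^0$
\Else
\State Replace $s$ by the result of one move
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Algorithm \ref{alg:cut} as the procedure in Lemma \ref{lem:eah}. Whatever it returns is a cut, so the final output is always a correlated equilibrium. It remains to bound the expected cost of one call.

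The function $F$ is integer-valued and is bounded by $F_{\max}=1+2^{L+1}\|y\|_1$, where $\log F_{\max}\le\poly(n,m,L)$. The graph $H$ is always a subgraph of $G$. A call therefore consists of at most $\binom n2+1$ \emph{phases}, in each of which $H$ is fixed.

Fix a phase. Call a profile \emph{safe} if it is positive and exposes no pair. The phase continues exactly as long as the current profile is safe. For safe $s$, let $\nu_r(s)$ be the probability that the phase makes at least $r$ moves and is at $s$ after $r$ moves. We claim that
\begin{equation}\label{eq:inv}
\nu_r(s)\le C_r\,x(s)(AF)(s),\qquad\text{where }C_r=\frac{m^n}{a}\Bigl(1-\frac1a\Bigr)^r .
\end{equation}
For $r=0$ we only need to consider $s=s^0$. We have $x(s^0)\ge m^{-n}$. If $s^0$ is safe, then $F\ge1$ on $V(s^0)$, so $(AF)(s^0)\ge a$, and \eqref{eq:inv} holds. Now suppose \eqref{eq:inv} holds for $r$. Lemma \ref{lem:clique} gives $\nu_r(s)\le C_r\,x(s)(BF)(s)$ for safe $s$. Extend $\nu_r$ by zero to the other profiles. Lemma \ref{lem:move} then gives \eqref{eq:inv} for $r+1$.

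Sum \eqref{eq:inv} over the safe profiles and use $AF\le aF_{\max}$. This gives
\[
\Pr[\text{the phase makes more than $r$ moves}]\le m^nF_{\max}\Bigl(1-\frac1a\Bigr)^r .
\]
The right side is at most $1$ at $r_0=\lceil a\ln(m^nF_{\max})\rceil$. So the expected number of moves is at most $r_0+a\le\kappa^2\poly(n,m,L)$.

One iteration of the loop uses at most $nm|V(s)|\le nm\,\kappa m^\omega$ queries. Multiplying by the numbers of iterations, phases and calls gives the query bound.

The cliques of $H$ can be listed in time $\poly(\kappa)$ by adding one vertex at a time. Each step of a move samples from an explicit distribution on at most $\kappa m^\omega$ profiles. Its probabilities are rational and computable in time $\poly(\kappa,m^\omega,L)$, so rejection sampling with fair coins performs the step exactly in expected time of that form. This gives the time bound.
\end{proof}

\section{A Lower Bound on Every Network}

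We next show that the clique number is the right parameter. Following \cite{hn}, the \emph{cost} of a black-box algorithm is the number of its queries plus the number of profiles that it outputs. The idea of encoding a flow with a single sink in the utilities is also from \cite{hn}. To obtain the full exponent, we hide the sink by adding a random circulation.

\begin{theorem}\label{thm:lower}
Let $H$ be any graph with clique number $\omega$, and let $m\ge2$. Consider games on $H$ with $m$ actions per player and integer utilities of absolute value at most $25m^{3\omega}$. Suppose a randomized black-box algorithm has cost at most $Q$ on every such game, and outputs a correlated equilibrium with probability at least $1/2$. Then
\[
Q\ge\frac{m^\omega}{16(\omega+1)} .
\]
\end{theorem}

\begin{proof}
Let players $1,\dots,\omega$ form a clique. The other players have utility zero and affect nobody. We omit their coordinates from all profiles, which leaves $M=m^\omega$ profiles.

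\emph{The games.} For profiles $\alpha,\beta$, the \emph{path} from $\alpha$ to $\beta$ consists of the profiles
\[
\zeta^p=(\beta_1,\dots,\beta_p,\alpha_{p+1},\dots,\alpha_\omega),\qquad 0\le p\le\omega .
\]
Write $\one_\zeta$ for the indicator function of $\zeta$. Define three kinds of $\omega$-tuples of utility functions:
\[
\pi^{\alpha\beta}_p=\one_{\zeta^p}-\one_{\zeta^{p-1}},\qquad
\phi^\beta=\sum_\alpha\pi^{\alpha\beta},\qquad
\gamma^{\alpha\beta}=\phi^\alpha+M\pi^{\alpha\beta}-\phi^\beta .
\]
Summing over the players gives
\[
\sum_p\pi_p^{\alpha\beta}=\one_\beta-\one_\alpha,\qquad
\sum_p\phi_p^\beta=M\one_\beta-1,\qquad
\sum_p\gamma_p^{\alpha\beta}=0 .
\]
For a profile $\theta$ and an array $\rho=(\rho_{\alpha\beta})$ with entries in $\{1,\dots,8\}$, consider the game
\[
u^{\theta,\rho}=\phi^\theta+\sum_{\alpha,\beta}\rho_{\alpha\beta}\,\gamma^{\alpha\beta}.
\]
Its utilities are integers of absolute value at most $M+8M^2\cdot3M\le25M^3$.

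Since $\zeta^p$ and $\zeta^{p-1}$ agree outside coordinate $p$, we have $\sum_ju_p^{\theta,\rho}(j,s_{-p})=0$ for every $s_{-p}$. So a player who deviates to a uniformly random action gets zero. In a correlated equilibrium $\sigma$, every player therefore has nonnegative expected utility. Summing over the players gives $M\sigma(\theta)-1\ge0$. Hence \emph{every correlated equilibrium has $\theta$ in its support}.

If $\rho'$ is obtained from $\rho$ by adding one to the entry $\rho_{\theta\theta'}$, then
\begin{equation}\label{eq:shift}
u^{\theta',\rho'}=u^{\theta,\rho}+M\pi^{\theta\theta'} .
\end{equation}
These two games thus agree outside the path from $\theta$ to $\theta'$.

\emph{Blocked profiles.} Say that a set $Z$ of profiles \emph{blocks} $\theta$ if the path from $\theta$ to $\theta'$ meets $Z$ for more than half of all $\theta'$. A set blocks each of its elements, and enlarging a set preserves blocking. For independent uniform $\theta$ and $\theta'$, each of the $\omega+1$ points of the path is uniform. By Markov's inequality, $Z$ blocks at most $2(\omega+1)|Z|$ profiles.

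\emph{The bound.} Draw $\theta$, $\theta'$ and $\rho$ independently and uniformly. Fix the coins of the algorithm so that it succeeds on $u^{\theta,\rho}$ with probability at least $1/2$. Treat the profiles that it outputs as its last queries. It then makes at most $Q$ queries, and it queries $\theta$ whenever it succeeds.

In a successful run, let $i$ be least such that the first $i$ queries block $\theta$. The first $i-1$ queries do not block $\theta$, so they miss the path from $\theta$ to $\theta'$ with probability at least $1/2$ over $\theta'$. Also $\Pr[\rho_{\theta\theta'}=8]=1/8$. Hence, with probability at least $\frac14-\frac18=\frac18$, the run succeeds, its first $i-1$ queries miss the path, and $\rho_{\theta\theta'}\le7$. On this event, \eqref{eq:shift} shows that the run on $u^{\theta',\rho'}$ gets the same first $i-1$ answers and makes the same first $i$ queries. Its queries therefore block $\theta$.

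The map $(\theta,\theta',\rho)\mapsto(\theta,\theta',\rho')$ is injective, and it stays in the sample space when $\rho_{\theta\theta'}\le7$. So for at least $1/8$ of all triples $(\theta,\theta',\rho')$, the queries made on $u^{\theta',\rho'}$ block $\theta$. But for each $(\theta',\rho')$ these queries block at most $2(\omega+1)Q$ of the $M$ choices of $\theta$. Thus $1/8\le2(\omega+1)Q/M$.
\end{proof}

For each fixed graph, as $m$ grows and $L=\lceil\log_2(25m^{3\omega})\rceil$, Theorems \ref{thm:main} and \ref{thm:lower} show that the optimal cost is $m^{\omega+O(1)}$, with an absolute constant in the exponent. They also give a dichotomy.

\begin{corollary}\label{cor:dich}
Let $\mathcal C$ be any class of graphs. Correlated equilibria of all games on graphs in $\mathcal C$ can be found by a zero-error black-box algorithm in expected time $\poly(n,m,L)$ if and only if the clique number is bounded on $\mathcal C$. If $\mathcal C$ is closed under taking induced subgraphs, the same equivalence holds for games with two actions per player.
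\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity, stop the algorithm at twice its expected time bound. It then succeeds with probability at least $1/2$ and has cost $O((nmL)^d)$ for a constant $d$. If the clique number is unbounded, fix $H\in\mathcal C$ with $\omega>d$, take $L=\lceil\log_2(25m^{3\omega})\rceil$, and let $m\to\infty$. This contradicts Theorem \ref{thm:lower}. If $\mathcal C$ is also closed under induced subgraphs, it contains every complete graph. We then take $m=2$ and let $n=\omega\to\infty$, with $L=O(n)$.
\end{proof}

\section{Extensions and Future Directions}

\subsection{Adding a Game with Polynomial Expectation}

Theorem \ref{thm:lower} concerns black-box utilities. Particular payoff functions, such as the sum and the maximum, are tractable even on the complete graph. We now combine the two sources of tractability.

\begin{theorem}\label{thm:sum}
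Let $u_p=v_p+w_p$, where $v$ and $w$ are succinct games of polynomial type with the same players and actions, both described by the input $z$. Suppose that $v$ has the polynomial expectation property and that the network of $w$ has clique number $\omega$. Then a zero-error randomized algorithm computes a correlated equilibrium of $u$ in expected time $(nm)^{O(\omega)}\poly(|z|)$.
\end{theorem}

The network of $v$ is unrestricted, so $AF$ and $BF$ may now differ. We repair this by sending the walk from profiles where $AF$ is too large to profiles where it is too small.

A \emph{prefix} is a choice $h$ of actions for players $1,\dots,i$, where $0\le i\le n$. For a function $c:S\to\mathbb Q$, let $c(h)$ be the sum of $c$ over the profiles that extend $h$.

\begin{lemma}\label{lem:transport}
Suppose $\sum_sc(s)=0$. There is a randomized procedure that uses $O(nm)$ prefix sums $c(h)$ and maps each profile with $c(s)>0$ to a profile with $c(t)<0$. Its transition probabilities $T$ satisfy $\sum_{s:\,c(s)>0}c(s)T(s,t)=c^-(t)$ for every $t$.
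\end{lemma}

\begin{proof}
The prefixes form a tree whose leaves are the profiles. For an internal node $h$, let $P(h)$ and $N(h)$ be the sums of $c(h')^+$ and of $c(h')^-$ over its children $h'$. Then $c(h)=P(h)-N(h)$.

A token starts at $s$ and goes to its parent. When it reaches $h$ from below, it continues upward with probability $c(h)^+/P(h)$, and otherwise it turns. After turning it descends to a leaf, going from a node $h$ to its child $h'$ with probability $c(h')^-/N(h)$.

The token leaves a node upward only if that node has positive sum. So it never leaves the root, and $P(h)>0$ whenever it reaches $h$ from below. It turns at $h$ only if $N(h)>0$, and it descends only into nodes with negative sum. The procedure is therefore well defined.

Start with mass $c^+(s)$ at each leaf $s$. By induction from the leaves, the mass leaving $h$ upward is $c(h)^+$, and the mass turning at $h$ is $P(h)-c(h)^+$. We claim that the mass entering $h$ from above is $c(h)^-$. This holds at the root. If it holds at $h$, then the mass descending from $h$ is $P(h)-c(h)^++c(h)^-=N(h)$, so each child $h'$ receives $c(h')^-$. At the leaves, this is the required equation.
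\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Given $y$, write $F=F^v+F^w$ for the regret functions of the two games. The distribution $x$ depends only on $y$, so \eqref{eq:zero} holds for both games. We run Algorithm \ref{alg:cut} with two changes. First, exposed pairs are defined using the regret functions of $w$, so that $H$ is a subgraph of the network of $w$. Positive profiles and moves are still defined by $F$. Put $\Delta=(A-B)F^v$. Lemma \ref{lem:clique}, applied to $w$, gives
\begin{equation}\label{eq:delta}
(AF)(s)-(BF)(s)=\Delta(s)\qquad\text{for every safe }s .
\end{equation}

Let $c(s)=x(s)\Delta(s)$. Each $E_J$ preserves the mean under $x$, and $F^v$ has mean zero, so $\sum_sc(s)=0$. Consider a prefix $h$ of length $i$. The sum of $x(s)(E_JF^v)(s)$ over the extensions of $h$ equals $\prod_{p\le i}x_p(h_p)$ times the expectation of $F^v$ under a product distribution $\xi$. Under $\xi$, the players in $\{1,\dots,i\}\setminus J$ follow $h$ and all others follow $x$. This expectation is
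\[
\sum_{p}\sum_{j,l\in S_p}\xi_p(j)\,y^p_{jl}\;\mathbb E_{s_{-p}\sim\xi_{-p}}\bigl[v_p(l,s_{-p})-v_p(j,s_{-p})\bigr].
\]
By the polynomial expectation property, every prefix sum $c(h)$ can therefore be computed in time $\poly(a,|z|)$.

The second change is as follows. Before moving from a safe profile $s$, the algorithm \emph{jumps} with probability $\Delta^+(s)/(AF)(s)$. This number lies in $[0,1]$ by \eqref{eq:delta}. A jump replaces $s$ by the output of Lemma \ref{lem:transport} and repeats the two tests at the new profile. If that profile is safe, the algorithm makes its move from there, with no further jump. Moves and jumps stay in the support of $x$, so $c(s)>0$ whenever a jump starts at $s$.

We check that \eqref{eq:inv} still holds. The case $r=0$ is unchanged. Suppose it holds for $r$. The mass that jumps from a safe profile $s$ is at most $C_rc^+(s)$, and the mass that stays is at most $C_r\,x(s)\bigl((AF)(s)-\Delta^+(s)\bigr)$. By Lemma \ref{lem:transport}, the mass that lands at $s$ is at most $C_r\,x(s)\Delta^-(s)$. So, just before the move, the mass at a safe profile $s$ is at most
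\[
C_r\,x(s)\bigl((AF)(s)-\Delta^+(s)+\Delta^-(s)\bigr)=C_r\,x(s)(BF)(s).
\]
Lemma \ref{lem:move} gives \eqref{eq:inv} for $r+1$. The number of moves is then bounded as in the proof of Theorem \ref{thm:main}, and each iteration takes expected time $(nm)^{O(\omega)}\poly(|z|)$.
\end{proof}

\subsection{Where Polynomial Expectation Is Needed}

Theorem \ref{thm:sum} shows that the only cliques that matter are those among the players whose expected utilities we cannot compute.

\begin{corollary}\label{cor:hard}
Fix $k$. Consider a succinct game of polynomial type whose input specifies a set $W$ of players. Suppose that the expected utility of each player outside $W$, under any rational product distribution, can be computed in polynomial time. If $W$ contains no clique of the network with more than $k$ players, then a zero-error randomized algorithm computes a correlated equilibrium in expected polynomial time.
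\end{corollary}

\begin{proof}
Take $(v_p,w_p)=(0,u_p)$ for $p\in W$ and $(v_p,w_p)=(u_p,0)$ otherwise. Every edge of the network of $w$ is an edge of the original network with an endpoint in $W$. So its clique number is at most $k+1$, and Theorem \ref{thm:sum} applies.
\end{proof}

The case $W=\emptyset$ is Theorem \ref{thm:pr}, apart from the use of randomness. Under a stronger assumption on the network, we can avoid both expectations and randomness.

\begin{proposition}\label{prop:color}
Given query access to a game and a proper $k$-coloring of its network, a correlated equilibrium can be computed deterministically in time $(nm)^k\poly(n,m,L)$.
\end{proposition}

\begin{proof}
Given $y$, divide $[0,1)$ for each player $p$ into intervals of lengths $x_p(i)$, $i\in S_p$. Consider the distribution in which each color draws an independent uniform point of $[0,1)$, and each player takes the action whose interval contains the point of her color. Then $s_p$ has law $x_p$ and is independent of the joint action of the neighbors of $p$. By \eqref{eq:zero}, each $f_p$ has mean zero, so the support contains a cut. Each color class has at most $nm$ possible joint actions, which we find by sorting the endpoints of its intervals. We search the resulting set of at most $(nm)^k$ profiles and apply Lemma \ref{lem:eah}.
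\end{proof}

In particular, polymatrix games with arbitrary payoff functions on bipartite graphs have a deterministic polynomial-time algorithm, although their expected utilities are $\#\mathsf P$-hard to compute (Section \ref{sec:poly}).

\subsection{Open Questions}

Two gaps remain. First, we do not know whether Theorem \ref{thm:main} has a deterministic version, even on triangle-free networks. Second, for two actions per player, our lower bound is roughly $2^\omega$, while our upper bound is polynomial in the number of cliques. An algorithm with running time $m^{O(\omega)}\poly(n,L)$ would close this gap up to a polynomial. It would also solve two-action games on almost every network in polynomial time.

\end{document}
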